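# Beyond Freeness: The Limits of Overlap Transfer in Loss Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

When training noise is free, eigenvector overlaps compose by a transfer law, and two overlap functions determine the expected test-loss increment. We ask what they determine when freeness is dropped. We first prove that, for normalized spectra, the worst-case excess $W$ over the free prediction satisfies $S^2\le W\le S$, where $S$ is an explicit average of products of conditional standard deviations. We then show that a polynomial gap between the two bounds is unavoidable. There is an absolute constant $\kappa>0$ such that no algorithm distinguishes $W\ge S-S^2$ from $W\le S^{1+\kappa}$, even for arbitrarily small $S$. The hard instances are two-scale covariance models with slightly split eigenvalues. The same construction shows that Horn's problem on the spectrum of a sum becomes undecidable once overlaps are prescribed, already at the fourth moment. It also yields overlap data for which all matrices nearly obey the free prediction, while operators in a tracial von Neumann algebra violate it almost maximally.

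## 1 Introduction

Local comparisons between losses often pass through an intermediary, such as a population or validation loss. *Beyond Spectra* (Anonymous) gives a calculus for such comparisons. Its fluctuation law expresses the expected test-loss increment through the overlaps of the test Hessian with the covariance of the parameter displacement. Its transfer law computes those overlaps from the overlaps of each operator with an intermediate one, assuming free noise. Appendix B.3 of that paper observes that the transfer law fails for general triples. We study the question this leaves: **given only the two overlap functions, how far can the test loss exceed the free prediction?**

Existing overlap formulas rest on a noise model, as in the Markov property of free increments (Biane, 1998) and the theory of correlated random matrices (Bun et al., 2018). The model-free theory is well developed when only spectra are given. Von Neumann's trace inequality gives the range of a trace of a product. Horn's inequalities describe the spectra of a sum (Klyachko, 1998; Knutson & Tao, 1999), and they remain valid in every finite factor (Bercovici et al., 2010). One might expect a refinement of these inequalities that takes overlaps into account. We show that no effective refinement is sharp, even up to a constant factor.

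The obstruction comes from $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020), in the constant-question form of Natarajan & Zhang (2023) and Mastel & Slofstra (2024). Related obstructions are known for richer data. Fu et al. (2021) prove undecidability of exact membership for quantum correlations of fixed size. Collins & Dykema (2008) express Connes' embedding problem as a Horn problem with matrix coefficients. Gao et al. (2026) separate matrices from tracial algebras using the pairwise traces of five projections, and using a five-cycle of operators with prescribed spectra.

Our instances are specified by a single overlap function of two matrices. Such data can always be realized by commuting matrices, so there is no feasibility question in which to encode a computation. We encode it in the distribution of principal angles, and obtain a gap of polynomial ratio.

## 2 Contributions

1. **A transfer inequality without freeness.** We bound the worst-case error above and below (3.1). Both exponents are optimal (3.2.1).
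2. **Undecidable principal angles.** No algorithm can tell whether an overlap function permits a uniform rotation between two eigenspaces (3.2.2).
3. **No computable transfer law is sharp.** Every computable error bound is off by a polynomial factor on some inputs (3.3).
4. **Horn's problem with overlaps.** Overlaps fix three moments of a pooled Hessian, and the range of the fourth is uncomputable (3.4).
5. **Matrices versus operators.** The sharp bounds differ between matrices and abstract noncommutative probability spaces (3.5).

## 3 Results

### 3.1 Theoretical foundations

Let $\tau$ be the normalized trace. Write $\langle X,Y\rangle=\tau(X^\top Y)$, $\|X\|_2^2=\langle X,X\rangle$, $\|X\|_1=\tau|X|$, and $\|X\|$ for the operator norm. For real symmetric $A,B$ with spectral projections $P_a,Q_b$, the spectra and the overlap function $O_{A,B}$ together form the probability measure

$$\mu_{A,B}(a,b)=\tau(P_aQ_b)=O_{A,B}(a,b)\,\mu_A(a)\,\mu_B(b).$$

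Take $A$ to be the test Hessian, $B$ the intermediate Hessian, and $C$ the displacement covariance. In the quadratic model the expected test-loss increment is $\frac12\tau(AC)$. Every positive definite triple arises this way: use train Hessian $C^{-1/2}$ and isotropic gradient noise.

A *table* is a finitely supported probability measure on $\mathbb Q^2$ with rational weights. Our data are tables $p,q$ with a common $B$-marginal. A *realization* consists of real symmetric matrices, of any common size, with $\mu_{A,B}=p$ and $\mu_{B,C}=q$.

Let $m_A(b),\sigma_A(b)$ be the conditional mean and standard deviation of the $A$-eigenvalue given $b$ under $p$. Define $m_C,\sigma_C$ likewise from $q$, and put

$$F=\int m_Am_C\,d\mu_B,\qquad S=\int\sigma_A\sigma_C\,d\mu_B,\qquad W=\sup_{\text{realizations}}\tau(AC)-F.$$

The free transfer law predicts $\tau(AC)=F$.

**Theorem 1 (Transfer inequality).** *Every realization satisfies $|\tau(AC)-F|\le S$. If the spectra of $A$ and $C$ lie in $[1,2]$, then $S^2\le W\le S$.*

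*Proof sketch.* Apply Cauchy–Schwarz on each eigenspace of $B$ for the upper bound. Use diagonal matrices for the lower bound. See Appendix B.1. □

### 3.2 Fine overlap structure governs the two-scale model

The covariate-shift example of *Beyond Spectra* rotates one two-level covariance against another by an angle $\theta$. We allow each level to split slightly. Fix $\theta\in(0,\pi/6)$ with $s=\sin\theta$ and $c=\cos\theta$ rational. A table $p$ is a *$\theta$-splitting* if:

- both coordinates lie in the two clusters $[1,1+s^5]\cup[2-s^5,2]$;
- $b$ lies in each cluster with probability $1/2$;
- given any value of $b$, the coordinate $a$ lies in the same cluster with probability $c^2$.

For a realization of $p$, let $P,Q$ project onto the upper clusters of $A,B$, and put $Z=|P-Q|$. The eigenvalues of $Z$ are the sines of the principal angles between these two subspaces. Always

$$\tau(P)=\tau(Q)=\tfrac12,\qquad \tau(Z^2)=s^2,\qquad \|A-I-P\|,\ \|B-I-Q\|\le s^5. \tag{1}$$

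We pair $p$ with $q=\mu_B\otimes\frac12(\delta_1+\delta_2)$. Thus $C$ has two levels and $O_{B,C}\equiv1$, exactly as if $C$ were free from $B$.

**Lemma 1.** *For these data, $|S-sc/2|\le s^5/2$ and $W\le\frac12\sup\tau(Z)+s^5/2$. If some realization of $p$ has $Z=sI$, then $W\ge S-s^5$.*

The proof is in Appendix B.2. The overlaps fix the mean square of the sines, but the loss depends on their mean.

#### 3.2.1 Splitting a level can force commutation

The unsplit table is realized by a plane rotation. The error terms in Lemma 1 then vanish, and $W=S$.

Now split each level into two eigenvalues labeled by a uniform bit. Require the bits of $a$ and $b$ to differ when $a$ is low and $b$ is high, and to agree otherwise. This is the pattern of the box of Popescu & Rohrlich (1994).

Two distinct eigenvalues $a,a'$ now overlap at most one common $b$. The sum $\sum_bP_aQ_bP_{a'}=0$ has at most one nonzero term, so all its terms vanish and $A,B$ commute. Hence $\tau(Z)=s^2$ and $W\le(2+o(1))S^2$ as $\theta\to0$. Both exponents in Theorem 1 are therefore optimal.

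#### 3.2.2 The principal angles are undecidable

A set is *enumerable* if some algorithm lists its members.

**Theorem 2 (Undecidability of rotation).** *There are absolute constants $\kappa\in(0,1/8)$ and $\theta_0>0$ with the following property. For $\theta<\theta_0$, call a $\theta$-splitting*

- ***flexible*** *if some realization has $Z=sI$;*
- ***locked*** *if every realization has $\tau(Z)\le s^{1+2\kappa}$.*

*Then no enumerable set contains every locked $\theta$-splitting and no flexible one.*

*Proof sketch.* The four clusters form a four-cycle, and the splitting places a measurement on each. We choose their overlaps to encode a nonlocal game. Where the principal angles are small, the block $P(I-Q)$ acts as an entangled state on which the game is played. If the game cannot be won, the squared angles below any small threshold are controlled by the angles above it. Integrating this inequality over thresholds gives a power saving. Appendices C and D contain the proof. □

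Below we decrease $\theta_0$ when needed.

### 3.3 No computable transfer law is sharp

**Theorem 3.** *Fix $\theta<\theta_0$ and consider the data of Section 3.2. No algorithm distinguishes $W\ge S-S^2$ from $W\le S^{1+\kappa}$. Moreover, let $U\ge W$ be any bound computable from the data, or given as the infimum of a computable sequence. Then there are data with*

$$U\ge S-S^2\qquad\text{and}\qquad W\le S^{1+\kappa}.$$

*Proof.* By Lemma 1, flexible tables have $W\ge S-s^5\ge S-S^2$. Locked tables have $W\le s^{1+2\kappa}\le S^{1+\kappa}$. The first claim follows from Theorem 2. The $\theta$-splittings with $U<S-S^2$ form an enumerable set with no flexible member, so this set omits a locked table. □

The elementary bound $S$ is always within a factor $S^{-1}$ of the truth. No computable bound is always within a factor $\frac12S^{-\kappa}$, however small $S$ is.

### 3.4 Overlaps make the pooled spectrum uncomputable

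Adding two losses adds their Hessians. Cyclicity of the trace gives $\tau((A+B)^j)=\int(a+b)^j\,dp$ for $j\le3$. Define also

$$\Gamma(p)=\sup_{\mu_{A,B}=p}\big[\lambda_{\max}(A)+\lambda_{\max}(B)-\lambda_{\max}(A+B)\big],$$

the largest reduction in sharpness that the overlaps permit.

**Theorem 4 (Horn's problem with overlaps).** *There is an absolute constant $\varepsilon>0$ such that no algorithm, given a table $p$ on $[1,2]^2$, computes $\inf_{\mu_{A,B}=p}\tau((A+B)^4)$ to within $\varepsilon$. No algorithm approximates $\Gamma(p)$ within any constant factor.*

See Appendix E.1.

### 3.5 Matrices and operators obey different bounds

The free transfer law is proved in a tracial $W^*$-probability space, and the upper bound of Theorem 1 holds there too. The sharp bound, however, depends on the setting.

**Theorem 5.** *For every $\theta<\theta_0$ there are data as in Section 3.2 such that every matrix realization has $\tau(AC)-F\le S^{1+\kappa}$, while some realization in a tracial $W^*$-probability space has $\tau(AC)-F\ge S-S^2$.*

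See Appendix E.2.

## 4 Discussion

Without freeness, two overlap functions still give a prediction $F$ and a simple error bar $S$. The best error bar can be polynomially smaller, and no algorithm recognizes all cases in which it is. The constructions use eigenvalues only as labels, so the splittings can be made arbitrarily narrow. They are then invisible to an overlap estimate with fixed smoothing width and accuracy.

These are worst-case results over unbounded dimension, and they make no claim about typical trained networks. We have not estimated $\kappa$. It remains open whether a computable bound can achieve a ratio $S^{-\alpha}$ for some $\alpha<1$ as $S\to0$.

## References

Anonymous. Beyond spectra: Eigenvector overlaps in loss geometry. Manuscript under double-blind review.

H. Bercovici, B. Collins, K. Dykema, W. S. Li, and D. Timotin. Intersections of Schubert varieties and eigenvalue inequalities in an arbitrary finite factor. *J. Funct. Anal.*, 258, 2010.

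P. Biane. Processes with free increments. *Math. Z.*, 227, 1998.

J. Bun, J.-P. Bouchaud, and M. Potters. Overlaps between eigenvectors of correlated random matrices. *Phys. Rev. E*, 98, 2018.

B. Collins and K. Dykema. A linearization of Connes' embedding problem. *New York J. Math.*, 14, 2008.

H. Fu, C. A. Miller, and W. Slofstra. The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087, 2021.

M. Gao, T. Yu, and L. Zhi. The synchronous Tsirelson's problem for binary measurements. arXiv:2612.09484, 2026.

Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

S.-J. Kim, V. Paulsen, and C. Schafhauser. A synchronous game for binary constraint systems. *J. Math. Phys.*, 59, 2018.

A. Klyachko. Stable bundles, representation theory and Hermitian operators. *Selecta Math.*, 4, 1998.

A. Knutson and T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *J. Amer. Math. Soc.*, 12, 1999.

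K. Mastel and W. Slofstra. Two prover perfect zero knowledge for MIP\*. arXiv:2404.00926, 2024.

A. Natarajan and J. Wright. NEEXP is contained in MIP\*. In *FOCS*, 2019.

A. Natarajan and T. Zhang. Quantum free games. arXiv:2302.04322, 2023.

S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.*, 24, 1994.

S. Sarkar, D. Saha, J. Kaniewski, and R. Augusiak. Self-testing quantum systems of arbitrary local dimension with minimal number of measurements. arXiv:1909.12722, 2019.

## A Statement on large language model use

This paper, including its proofs, was produced by a large language model.

## B Theoretical foundations

### B.1 Transfer inequality

Put $\tilde A=A-m_A(B)$ and $\tilde C=C-m_C(B)$. Both are orthogonal to every $Q_b$, so

$$\tau(AC)-F=\tau(\tilde A\tilde C)=\sum_b\langle\tilde AQ_b,\tilde CQ_b\rangle.$$

We have $\|\tilde AQ_b\|_2^2=\mu_B(b)\sigma_A(b)^2$, and likewise for $C$. Cauchy–Schwarz gives the upper bound.

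For the lower bound, couple the two conditional laws given $b$ monotonically. The joint law has rational weights, so diagonal matrices realize it. Let $G_1,G_2$ be the conditional distribution functions. By Hoeffding's identity the conditional covariance is

$$\iint\big[\min(G_1(x),G_2(y))-G_1(x)G_2(y)\big]dx\,dy\ \ge\ \int G_1(1-G_1)\int G_2(1-G_2).$$

For independent $X,X'\in[1,2]$ with distribution function $G$,

$$\int G(1-G)=\tfrac12\mathbb E|X-X'|\ge\tfrac12\mathbb E(X-X')^2=\operatorname{Var}X.$$

Thus $W\ge\int\sigma_A^2\sigma_C^2\,d\mu_B\ge S^2$. □

### B.2 Proof of Lemma 1

We have $\sigma_C=1/2$ and $|\sigma_A-sc|\le s^5$, which gives the estimate for $S$.

A matrix $C$ realizes $q$ with $B$ exactly when $J=2C-3I$ is a symmetric involution with $\tau(JQ_b)=0$ for all $b$. In that case $\tau(AC)-F=\frac12\tau(AJ)$. By (1), this is within $s^5/2$ of $\frac12\tau((P-Q)J)$, which is at most $\frac12\tau(Z)$.

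Suppose $Z=sI$, and write $Q^\perp=I-Q$. Compressing $(P-Q)^2=s^2I$ gives

$$PQP=c^2P,\qquad QPQ=c^2Q,\qquad Q^\perp PQ^\perp=s^2Q^\perp.$$

Hence $J=(QPQ^\perp+Q^\perp PQ)/(sc)$ satisfies $J^2=I$, $\tau(JQ_b)=0$ and $\tau(PJ)=sc$. Therefore $W\ge(sc-s^5)/2\ge S-s^5$. □

## C Games on a four-cycle

### C.1 Agreement games

In an *agreement game*, two players receive questions $i,j\in[n]$ and return answers $x,y\in[k]$. They win if $f_{ij}(x)=g_{ij}(y)$, for given maps $f_{ij},g_{ij}$.

A *strategy* consists of a finite-dimensional shared state and local measurements. In particular, take a real matrix $K$ with $\|K\|_2=1$, and real positive semidefinite matrices with $\sum_xM^i_x=\sum_y\bar M^j_y=I$. These define a strategy with answer probabilities $\tau(K^\top M^i_xK\bar M^j_y)$.

A *resolution* is a family of mutually orthogonal projections summing to $I$. A strategy is *tracial* if its probabilities are $\tau(M^i_x\bar M^j_y)$ for matrix resolutions $M^i,\bar M^j$.

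**Fact (Mastel & Slofstra, 2024, Corollary 4.2).** *There are absolute constants $n$ and $\gamma>0$, and an algorithm sending each Turing machine $\mathcal M$ to an agreement game with $n$ questions, such that:*

1. *If $\mathcal M$ halts, tracial strategies make the losing probability arbitrarily small on all question pairs.*
2. *Otherwise, every strategy loses with probability at least $\gamma$ on some question pair.*

In the cited games, each player receives one of boundedly many constraints, uniformly at random, and returns a satisfying assignment. The assignments must agree on shared variables. The entangled value is $1$ or at most $1-\gamma$. These games are synchronous, so value $1$ is approached by tracial strategies (Kim et al., 2018, Theorem 3.6). Adding trivial questions makes their number exactly $n$.

All implicit constants below are independent of $k$, $\mathcal M$, $\theta$ and the dimension.

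### C.2 A rigid family of four matrices

Let $v=n^{-1/2}(1,\dots,1)^\top$ and

$$h_\ell=\operatorname{diag}(1,\dots,n)+\ell\,vv^\top,\qquad \ell=0,1,2,3.$$

An eigenvector of $h_\ell$ orthogonal to $v$ would be an eigenvector of $h_0$, and no eigenvector of $h_0$ is orthogonal to $v$. So $h_\ell$ has simple eigenvalues $\lambda_{\ell i}$, with unit eigenvectors satisfying $u_{\ell i}\cdot v\ne0$. For $\ell\ne\ell'$,

$$(\lambda_{\ell'j}-\lambda_{\ell i})\,u_{\ell i}\cdot u_{\ell'j}=(\ell'-\ell)(u_{\ell i}\cdot v)(u_{\ell'j}\cdot v)\ne0.$$

Thus the four spectra are disjoint, and $\pi_{\ell\ell'}(i,j)=\frac1n(u_{\ell i}\cdot u_{\ell'j})^2$ is positive. The *edges* are the pairs $01,12,23,03$.

A *$\delta$-model* of a game consists of a real matrix $K$ with $\|K\|_2=1$ and four real resolutions $(E^\ell_i)_{i\in[n]}$. Two of them are refined into projections, $E^0_i=\sum_xE^0_{ix}$ and $E^3_j=\sum_yE^3_{jy}$. Put $K^\ell_i=E^\ell_iK$ for $\ell=0,1$, and $K^\ell_i=KE^\ell_i$ for $\ell=2,3$. We require, for every edge and all $i,j$,

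$$|\langle K^\ell_i,K^{\ell'}_j\rangle-\pi_{\ell\ell'}(i,j)|\le\delta,\qquad \sum_{(ix,jy)\text{ losing}}\|E^0_{ix}KE^3_{jy}\|_2^2\le\delta. \tag{2}$$

**Lemma 2.** *There is a rational $\delta_0=\delta_0(n,\gamma)\in(0,1)$ such that every game with a $\delta_0$-model has a strategy losing with probability less than $\gamma$ on each question pair.*

Rigidity with two measurements per player appears in Sarkar et al. (2019). Having the players generate their own questions is the introspection idea of Natarajan & Wright (2019). We need a separate argument because two of our edges join measurements on the same side.

*Proof.* Let $\delta\le1$, and write $X\approx Y$ for $\|X-Y\|_2=O(\sqrt\delta)$.

**Step 1: Collinearity.** Suppose that $\phi(h_\ell)=\phi(h_0)+t_\ell T$ for a fixed function $\phi$, with $0=t_0<t_1<t_2<t_3$. Put $X_\ell=\sum_i\phi(\lambda_{\ell i})K^\ell_i$. On each edge,

$$\|X_\ell-X_{\ell'}\|_2^2=\sum_{i,j}\big(\phi(\lambda_{\ell i})-\phi(\lambda_{\ell'j})\big)^2\langle K^\ell_i,K^{\ell'}_j\rangle=(t_\ell-t_{\ell'})^2\|T\|_2^2+O(\delta).$$

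With $V=(X_3-X_0)/t_3$ and $d_\ell=t_\ell-t_{\ell-1}$, it follows that

$$\sum_{\ell=1}^3\frac{\|X_\ell-X_{\ell-1}-d_\ell V\|_2^2}{d_\ell}=\sum_{\ell=1}^3\frac{\|X_\ell-X_{\ell-1}\|_2^2}{d_\ell}-\frac{\|X_3-X_0\|_2^2}{t_3}=O(\delta).$$

Hence

$$X_\ell\approx X_0+t_\ell V. \tag{3}$$

This applies to $\phi(x)=x$ with $t_\ell=\ell$. By the Sherman–Morrison formula, it also applies to $\phi(x)=1/(x+\zeta)$ for $\zeta\in[n]$, with

$$t_\ell=\frac{\ell}{1+\ell\xi},\qquad \xi=\frac1n\sum_{i=1}^n\frac1{i+\zeta}.$$

**Step 2: Polynomial identities.** Put $H_\ell=\sum_i\lambda_{\ell i}E^\ell_i$. For a real polynomial $w$ in noncommuting variables $\mathsf h,\mathsf v$, define

$$w_L=w(H_0,H_1-H_0),\qquad w_R=w(3H_2-2H_3,H_3-H_2),\qquad w_\circ=w(h_0,vv^\top).$$

Equation (3) with $\phi(x)=x$ gives $w_LK\approx Kw_R$ for each variable. Induction on word length extends this to every fixed $w$.

Let $\mathcal J$ consist of the polynomials for which $w_LK\approx0$ in all models, with a constant depending only on $w$ and $n$. It is a two-sided ideal, because $(w'ww'')_LK\approx w'_Lw_LKw''_R$. We claim that

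$$w_\circ=0\quad\Longrightarrow\quad w\in\mathcal J. \tag{4}$$

Work modulo $\mathcal J$, and let $\chi_\ell$ be the characteristic polynomial of $h_\ell$. Then $\chi_\ell(\mathsf h+\ell\mathsf v)=0$, since its $L$-value or its $R$-value vanishes exactly. So the inverses $\mathsf r_\ell=(\mathsf h+\ell\mathsf v+\zeta)^{-1}$ exist and are given by interpolation polynomials.

In the resolvent case of (3) we have $X_\ell\approx(\mathsf r_\ell)_LK$ and $t_1/(t_2-t_1)=1+2\xi$. Thus

$$\mathsf r_1-\mathsf r_0=(1+2\xi)(\mathsf r_2-\mathsf r_1).$$

The two differences equal $-\mathsf r_1\mathsf v\mathsf r_0$ and $-\mathsf r_1\mathsf v\mathsf r_2$, so $\mathsf v\mathsf r_0=(1+2\xi)\mathsf v\mathsf r_2$. Multiplying on the right by $\mathsf r_2^{-1}=\mathsf r_0^{-1}+2\mathsf v$ gives $\mathsf v\mathsf r_0\mathsf v=\xi\mathsf v$.

Let $\mathsf e_i$ be the spectral idempotents of $\mathsf h$. The last identity reads

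$$\sum_i\frac{\mathsf v\mathsf e_i\mathsf v-\mathsf v/n}{i+\zeta}=0\qquad(\zeta\in[n]).$$

The Cauchy matrix $(1/(i+\zeta))$ is invertible. We therefore have the relations

$$\chi_0(\mathsf h)=0,\qquad \chi_1(\mathsf h+\mathsf v)=0,\qquad \mathsf v\mathsf e_i\mathsf v=\mathsf v/n. \tag{5}$$

In the algebra presented by (5), the ideal generated by $\mathsf v$ is spanned by the $n^2$ elements $\mathsf e_i\mathsf v\mathsf e_j$. This ideal contains $1$, because $\chi_0$ and $\chi_1$ are coprime. So the algebra has dimension at most $n^2$. The matrices $h_0,vv^\top$ satisfy (5) and generate all $n\times n$ matrices. Hence (5) generates the kernel of $w\mapsto w_\circ$, proving (4).

Consequently, up to $\approx$, the matrix $w_LKw'_R$ depends only on $w_\circ w'_\circ$.

**Step 3: The strategy.** The projection $E^0_i$ is the $L$-value of a polynomial with $\circ$-value $u_{0i}u_{0i}^\top$. Similarly, $E^3_j$ is the $R$-value of one with $\circ$-value $u_{3j}u_{3j}^\top$.

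Fix polynomials with $\circ$-values $u_{0i}u_{01}^\top$ and $u_{31}u_{3j}^\top$. Let $U_i$ be the $L$-value of the first and $V_j$ the $R$-value of the second. For $K_0=E^0_1KE^3_1$, Step 2 gives

$$U_i^\top U_iK_0\approx K_0\approx K_0V_jV_j^\top,\qquad U_iK_0V_j\approx\frac{u_{01}\cdot u_{31}}{u_{0i}\cdot u_{3j}}\,E^0_iKE^3_j. \tag{6}$$

Let $\psi(t)=\min(1,t^{-1/2})$. Replace $U_i$ by $U_i\psi(U_i^\top U_i)$ and $V_j$ by $\psi(V_jV_j^\top)V_j$. These are contractions. Since $|\psi(t)-1|\le|t-1|$, the last relation in (6) persists.

By (2), $\|E^0_iKE^3_j\|_2^2=\pi_{03}(i,j)+O(\delta)$. Combining (2) and (6), for each $i,j$ we obtain

$$\sum_{(x,y)\text{ winning}}\|E^0_{ix}U_iK_0V_jE^3_{jy}\|_2^2\ge\pi_{03}(1,1)-O(\sqrt\delta)\ge\big(1-O(\sqrt\delta)\big)\|K_0\|_2^2.$$

Use the state $K_0/\|K_0\|_2$ and the operators $U_i^\top E^0_{ix}U_i$ and $V_jE^3_{jy}V_j^\top$. For each question they sum to at most $I$, and we assign the remainder to any answer. This strategy loses with probability $O(\sqrt\delta)$ on every pair. □

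## D Proof of Theorem 2

From $\mathcal M$ we compute a finite list of $\theta$-splittings. If $\mathcal M$ halts, one of them is flexible. Otherwise, all of them are locked.

This suffices. Given an enumerable set as in the theorem, $\mathcal M$ would run forever exactly when its whole list lies in that set. The nonhalting machines would then be enumerable, which is false.

### D.1 Construction of the tables

Rational orthogonal matrices are dense in the orthogonal group. Fix rational orthonormal bases $(\hat u_{\ell i})_i$ whose overlaps $\hat\pi_{\ell\ell'}$ are entrywise within $\delta_0/2$ of $\pi_{\ell\ell'}$. Put $\eta=\delta_0/4$ and $D=\lceil k^{2n}/\eta\rceil$.

List all conditional probability arrays $\rho(x,y|i,j)$ such that:

- all entries are multiples of $1/D$;
- the marginals $\rho(x|i)$ and $\rho(y|j)$ do not depend on the other question;
- the losing probability is at most $\delta_0/2$ on each question pair.

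Let $\Omega_0=\Omega_3=[n]\times[k]$ and $\Omega_1=\Omega_2=[n]$. Each array defines laws on the edges:

$$\begin{aligned}
\nu_{01}(ix,j)&=\hat\pi_{01}(i,j)\rho(x|i),&\qquad \nu_{12}(i,j)&=\hat\pi_{12}(i,j),\\
\nu_{23}(i,jy)&=\hat\pi_{23}(i,j)\rho(y|j),& \nu_{03}(ix,jy)&=\hat\pi_{03}(i,j)\rho(x,y|i,j).
\end{aligned}$$

Take $N=\lceil s^{-8}\rceil$. Label distinct rational points of the upper and lower clusters of $A$ by $\Omega_0^N$ and $\Omega_2^N$. Do the same for $B$ with $\Omega_1^N$ and $\Omega_3^N$. Define

$$p=\frac{c^2}2\big(\nu_{01}^{\otimes N}+\nu_{23}^{\otimes N}\big)+\frac{s^2}2\big(\nu_{12}^{\otimes N}+\nu_{03}^{\otimes N}\big),$$

where the even vertex of each edge supplies the $A$-coordinate. The two edge laws at a vertex have the same marginal there, so $p$ is a $\theta$-splitting.

### D.2 Halting gives a flexible table

Take a tracial strategy losing with probability less than $\eta$ on each pair. Identifying $\mathbb C^m$ with $\mathbb R^{2m}$ makes its projections real, and a small perturbation makes them rational. For $\mathbf x,\mathbf y\in[k]^n$, put

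$$\alpha_{\mathbf x\mathbf y}=\tau\big(M^1_{x_1}\cdots M^n_{x_n}\bar M^1_{y_1}\cdots\bar M^n_{y_n}\big).$$

These rational numbers, which may be negative, sum to $1$. They express the strategy's array as an affine combination of the deterministic arrays $i\mapsto x_i$, $j\mapsto y_j$.

Round each $(1-\eta)\alpha_{\mathbf x\mathbf y}$ up to a multiple of $1/D$. The sum is at most $1$, so we can increase one coefficient to make it exactly $1$. The resulting array $\rho$ is a rational mixture of the original array, with weight $1-\eta$, and deterministic arrays. It loses with probability at most $2\eta$, so it is on the list. Direct sums realize it by a real tracial strategy, again denoted $M,\bar M$.

Define

$$R^0_{ix}=\hat u_{0i}\hat u_{0i}^\top\otimes M^i_x,\qquad R^3_{jy}=\hat u_{3j}\hat u_{3j}^\top\otimes\bar M^j_y,\qquad R^\ell_i=\hat u_{\ell i}\hat u_{\ell i}^\top\otimes I\quad(\ell=1,2).$$

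Their pairwise traces on the edges are the laws $\nu_{\ell\ell'}$. Take the column vectors $z_0=(c,s)$, $z_1=(1,0)$, $z_2=(-s,c)$, $z_3=(0,1)$. Give the label $\omega\in\Omega_\ell^N$ the spectral projection

$$z_\ell z_\ell^\top\otimes R^\ell_{\omega_1}\otimes\cdots\otimes R^\ell_{\omega_N}.$$

This realizes $p$, and $(P-Q)^2=s^2I$.

### D.3 Nonhalting gives locked tables

By the Fact and Lemma 2, the game has no $\delta_0$-model. Let $A,B$ realize any listed table, and write $(P_0,P_1,P_2,P_3)=(P,Q,I-P,I-Q)$.

**Step 1: An operator law of large numbers.** For $r\in[N]$ and $\omega\in\Omega_\ell$, let $E^{\ell,r}_\omega$ be the sum of the spectral projections whose label in $\Omega_\ell^N$ has $r$-th letter $\omega$. Summing over $\omega$ gives $P_\ell$.

The products $P_aQ_b$ are mutually orthogonal for $\langle\cdot,\cdot\rangle$, so

$$\Big\|\sum_{a,b}\phi(a,b)P_aQ_b\Big\|_2^2=\int\phi^2\,dp.$$

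Fix an edge and a set $\mathcal T\subseteq\Omega_\ell\times\Omega_{\ell'}$. Take $\phi$ to be the centered empirical frequency of $\mathcal T$ on that edge, and zero elsewhere. Transposing if necessary, we obtain

$$\Big\|\frac1N\sum_r\sum_{(\omega,\omega')\in\mathcal T}E^{\ell,r}_\omega E^{\ell',r}_{\omega'}-\nu_{\ell\ell'}(\mathcal T)P_\ell P_{\ell'}\Big\|_2\le N^{-1/2}\le s^4. \tag{7}$$

**Step 2: Isolating small angles.** The matrix $Z$ commutes with $P$ and $Q$, because $(P-Q)^2$ does. For $0<t\le1/2$, put

$$\Pi=\mathbf 1_{[0,t]}(Z),\qquad G=G(t)=\tau(Z^2\Pi),\qquad L=L(t)=\tau(Z(I-\Pi)).$$

Assume $G>0$, and define

$$K=P_0P_3\Pi=P(P-Q)\Pi,\qquad K'=-P_1P_2\Pi=Q(P-Q)\Pi.$$

Then

$$\|K\|,\|K'\|\le t,\qquad \|P_0P_3-K\|_1,\ \|P_1P_2+K'\|_1\le L. \tag{8}$$

The identities $K-K'=Z^2\Pi$ and $K+K'^\top=(P-Q)\Pi$ give

$$\|K-K'\|_2\le t\sqrt G,\qquad \tfrac14\sqrt G\le\|K\|_2\le\sqrt G. \tag{9}$$

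Also $K=P_0KP_3$ and $K'=P_1K'P_2$. Hence

$$\|(I-P_1)K\|_2,\ \|K(I-P_2)\|_2\le t\sqrt G. \tag{10}$$

**Step 3: The small angles form a model.** We check the four edges. As before, omitting an answer index means summing over it.

*Edge 03.* Let $\mathcal T$ be either the set of outcomes with a given question pair, or the set of all losing outcomes. The map

$$\mathcal T_r(X)=\sum_{(\omega,\omega')\in\mathcal T}E^{0,r}_\omega XE^{3,r}_{\omega'}$$

is an orthogonal projection on the space of matrices. We claim that $\|\mathcal T_r(K)\|\le(n^2+1)t$.

This is clear for a given question pair. For the losing set, $\mathcal T_r(K)$ equals $K$ minus $n^2$ winning parts. Since the game tests agreement, each winning part has the form $\sum_zF_zKF'_z$, where $z$ is the agreed value and $(F_z),(F'_z)$ are families of mutually orthogonal projections. Such a sum has norm at most $\|K\|$, proving the claim.

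By (8), Hölder's inequality, (7) and $\langle K,P_0P_3\rangle=\|K\|_2^2$,

$$\frac1N\sum_r\|\mathcal T_r(K)\|_2^2=\frac1N\sum_r\langle\mathcal T_r(K),P_0P_3\rangle+O(tL)=\nu_{03}(\mathcal T)\|K\|_2^2+O(tL+s^4).$$

*Edge 12.* The same argument applies to $K'$ and $-P_1P_2$. By (9), replacing $K'$ with $K$ costs $O(tG)$.

*Edge 01.* By (7) and (10),

$$\frac1N\sum_r\langle E^{0,r}_iK,E^{1,r}_jK\rangle=\hat\pi_{01}(i,j)\|P_1K\|_2^2+O(s^4)=\hat\pi_{01}(i,j)\|K\|_2^2+O(tG+s^4).$$

*Edge 23.* Argue as for edge 01, multiplying on the right and using $\|KP_2\|_2^2$.

Complete each family $E^{\ell,r}$ to a resolution by adding $I-P_\ell$ to one outcome. This does not change the action on $K$ for $\ell=0,3$. By (10), it changes the other inner products by $O(tG)$.

Now take direct sums over $r$, with one copy of $K/\|K\|_2$ in each summand. By (9), the result is a $\delta$-model with

$$\delta=\frac{\delta_0}2+\Lambda\Big(t+\frac{tL+s^4}{G}\Big)$$

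for an absolute constant $\Lambda\ge1$. Since no $\delta_0$-model exists, $\delta>\delta_0$. Putting $t_*=\delta_0/(4\Lambda)$, we conclude that

$$t_*\,G(t)\le tL(t)+s^4\qquad(0<t\le t_*). \tag{11}$$

This also holds trivially when $G(t)=0$.

**Step 4: Integration over scales.** The function

$$\Phi(t)=\tau\big(Z\min(Z,t)\big)=G(t)+tL(t)$$

is continuous and piecewise linear, with $\Phi'=L$ off a finite set. Let $\beta=t_*/(1+t_*)$. Inequality (11) gives $\beta\Phi\le t\Phi'+s^4$. Hence $t^{-\beta}(\Phi(t)-s^4/\beta)$ is nondecreasing on $(0,t_*]$.

Since $\Phi(t_*)\le\tau(Z^2)=s^2$, for $s\le t_*$ we get

$$\Phi(s)\le s^4/\beta+(s/t_*)^\beta s^2=O(s^{2+\beta}).$$

Therefore

$$\tau(Z)\le\sqrt{G(s)}+L(s)\le\sqrt{\Phi(s)}+\Phi(s)/s=O(s^{1+\beta/2}).$$

With $\kappa=\beta/8$ and $\theta_0$ small enough, this is at most $s^{1+2\kappa}$. The table is locked. □

## E Proofs of Theorems 4 and 5

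### E.1 The pooled Hessian

The identity $(P+Q-I)^2=I-Z^2$ and (1) give

$$\tau\big((A+B-3I)^4\big)=1-2s^2+\tau(Z^4)+O(s^5).$$

A flexible table has a realization with $\tau(Z^4)=s^4$. For a locked table, Hölder's inequality gives

$$\tau(Z^4)\ge\tau(Z^2)^3/\tau(Z)^2\ge s^{4-4\kappa}$$

in every realization. One fixed small $\theta$ thus separates the two cases by an absolute constant. The lower moments of $A+B$ are computable from $p$, so Theorem 2 gives the first claim.

If $Z=sI$, then $\lambda_{\max}(P+Q)\le1+c$. Flexible tables therefore have $\Gamma\ge1-c-4s^5\ge s^2/3$.

In any realization, at most a third of the eigenvalues of $Z$ exceed $3\tau(Z)$. Since $\tau(P)=1/2$, some unit vector $x$ in the range of $P$ has $\|Zx\|\le3\tau(Z)$. Then

$$x^\top(P+Q)x=2-\|Zx\|^2\ge2-9\tau(Z)^2.$$

Locked tables therefore have $\Gamma\le9s^{2+4\kappa}+2s^5$. The ratio of the two bounds diverges as $\theta\to0$, so a constant-factor approximation would contradict Theorem 2. □

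### E.2 Realizations in a $W^*$-probability space

Given a $\theta$-splitting $p$, consider symbols $P_a,Q_b$ subject to the relations of two resolutions and to $(P-Q)^2=s^2$. Call $p$ *$m$-feasible* if some real linear functional $\varphi$ on polynomials of degree at most $2m$:

- is unital, and invariant under reversal and cyclic rotation of words;
- is nonnegative on $w^*w$ whenever $\deg w\le m$;
- vanishes on the multiples of the relations of degree at most $2m$;
- satisfies $\varphi(P_aQ_b)=p(a,b)$.

For each $m$ this is decidable by Tarski's theorem. The tables that fail for some $m$ thus form an enumerable set, which has no flexible member. By Theorem 2, some locked table is $m$-feasible for every $m$.

The generators are projections, so these functionals are bounded by $1$ on words. A subsequence converges pointwise to a tracial state. Its GNS representation realizes $p$ in a tracial $W^*$-probability space with $Z=sI$.

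The involution $J$ of Appendix B.2 then gives $\tau(AC)-F\ge S-S^2$. Since the table is locked, every matrix realization has $\tau(AC)-F\le S^{1+\kappa}$. □
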